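# PAD AND CONTRACT: A SHORT PROOF OF THE C-TACE BOUND UNDER STRUCTURAL NON-OVERLAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a stochastic algorithm assigns some units deterministically, both their counterfactual outcomes and their membership in the target population can be hidden. Anonymous (2027) bounds the conditional treatment-averaged causal effect (C-TACE) in this setting by the roots of two decreasing functions. We give a simpler proof. We pad the causal contrast with a trial value outside the target, which turns the root equations into fixed-point equations for two contractions. If $\tau$ is the true effect, one contraction preserves $[-1,\tau]$ and the other preserves $[\tau,1]$. Existence, uniqueness and validity follow together. A single comparison inequality then gives nesting and convergence, both in the trimming threshold and in the replay count. We also prove sharpness, the finite-replay bound and the endpoint inference theorem, with no added assumptions.

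## 1 INTRODUCTION

Recommendation systems and generative models often choose at random between two pieces of content. An analyst may ask how much users gained from the item they saw, among users for whom that item had the larger value of a feature such as duration. Athey et al. (2026) formalize effects of this kind as C-TACEs and identify them from logs of the unshown item. Without such logs, the analyst can rerun the algorithm, but no rerun reveals an item that has selection probability zero.

Anonymous (2027), which we call the *source paper*, treats this case. Its main result, Theorem 1, places the C-TACE between two identifiable roots. The interval tightens as a trimming threshold decreases, and its limit is sharp under a support condition. Proposition 2 of that paper extends the bound to finitely many replays, and Theorem 3 gives confidence intervals. We know of no other proofs of these results. Appendix A discusses related methods and the origins of our tools.

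The source paper analyzes its root functions anew for validity, for nesting and for each limit, and it handles finite replay by calculating binomial probabilities. We instead work with an *arbitrary* set of retained units. The bound holds for every such set, and comparing two bounds only requires comparing two sets. Our contributions are as follows:

- We obtain the roots and their order relative to the true effect in one step, from an invariant interval of a contraction.
- We replace two nesting arguments, three limit arguments and a width estimate with one inequality. It also gives an explicit convergence rate.
- We reduce the finite-replay bound to the known-propensity argument. Conditional on the total count, the observed selection frequency is an exact propensity, so no binomial coefficients are needed.

Section 2 fixes the model. Section 3 states the main theorem and the lemmas behind it, Section 4 covers replay and inference, and Section 5 compares the two proofs. Appendices B–D contain all proofs. Theorem 1, Proposition 2 and Theorem 3 keep their numbers from the source paper, and none of that paper's results is assumed.

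## 2 Causal Framework and Replay Mechanism

### 2.1 Setting and target

Units are independent and identically distributed, so we omit the unit index. A unit has state $\mathcal G=(X,A(0),A(1),Y^0,Y^1)$, consisting of covariates, two candidate treatments and their outcomes $Y^0,Y^1\in[0,1]$. The treatments have distinct real features $V^w=f(A(w))$. An assignment $W\in\{0,1\}$ determines the realized pair $(Y,V)=(Y^W,V^W)$ and the non-realized pair $(Y^N,V^N)=(Y^{1-W},V^{1-W})$. Put

$$Z=\mathbf 1(V>V^N),\qquad \Delta=Y-Y^N,\qquad \tau=\mathbb E(\Delta\mid Z=1),$$

where $\mathbb EZ>0$. The number $\tau\in[-1,1]$ is the C-TACE.

Let $J=\mathbf 1(V^1>V^0)$ label the higher-feature treatment, and let $\delta=Y^J-Y^{1-J}$. Then $Z=\mathbf 1(W=J)$ and $Z\Delta=Z\delta$. Write $e=\mathbb P(W=1\mid\mathcal G)$ and $Q=\mathbb P(Z=1\mid\mathcal G)\in\{e,1-e\}$.

### 2.2 Assignment and replay

We use the two assumptions of the source paper.

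**Assumption 1 (Unconfoundedness).** The propensity $e$ is a function of $(X,A(0),A(1))$.

**Assumption 2 (Replay).** Given $\mathcal G$, the assignment $W^{(0)}=W$ and the replays $W^{(1)},W^{(2)},\ldots$ are independent Bernoulli$(e)$ variables. The replay count $M\ge1$ is independent of them given $\mathcal G$.

Replay $j$ reports only its selected feature $V^{(j)}=f(A(W^{(j)}))$. The analyst sees $(Y,V,V^{(1)},\ldots,V^{(M)})$, possibly with pre-assignment design information such as a stratum label.

## 3 Identification and Bounds by Contraction

### 3.1 The partial identification bound

In this section $e$ is known and replay is unlimited. For $0\le c<1/2$, let $O(c)=\mathbf 1(c<e<1-c)$ and $B(c)=1-O(c)$. Define

$$d(c)=\mathbb E[O(c)Z],\qquad a(c)=\mathbb E\Big[O(c)\,Y\Big\{Z-(1-Z)\frac{Q}{1-Q}\Big\}\Big],$$

with the integrand equal to zero when $O(c)=0$. The root functions are

$$
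\begin{aligned}
F_-(t;c)&=a(c)-t\,d(c)+\mathbb E[B(c)\min(0,Y-1-t)],\\
F_+(t;c)&=a(c)-t\,d(c)+\mathbb E[B(c)\max(0,Y-t)].
\end{aligned}\tag{1}
$$

Sharpness uses the source paper's *support condition*. For each record with $e\in\{0,1\}$, together with its design information, the model allows a non-realized treatment with feature below $V$ and one with feature above $V$. Either may have any outcome in $[0,1]$. These choices are understood to be measurable.

**Theorem 1 (Full-population bound; Anonymous, 2027).** *Let Assumptions 1–2 hold.*

1. *If $d(c)>0$, then $F_-(\cdot;c)$ and $F_+(\cdot;c)$ are identifiable and strictly decreasing. They have unique real roots $L(c)$ and $U(c)$, and*
$$-1\le L(c)\le\tau\le U(c)\le1.$$
2. *If $d(0)>0$, then $L(c)\uparrow L(0)$ and $U(c)\downarrow U(0)$ as $c\downarrow0$. Whenever $d(c)>0$,*
$$\max\{L(0)-L(c),\,U(c)-U(0)\}\le\frac{2\,\mathbb P\{0<\min(e,1-e)\le c\}}{d(0)}.\tag{2}$$
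3. *If $d(0)>0$ and the support condition holds, every point of $[L(0),U(0)]$ is the C-TACE of an admissible distribution with the same observed law.*

Part 1 is the theorem as displayed in the source paper. Parts 2 and 3 are the accompanying claims established in its proof, with the rate (2) added.

### 3.2 Padding the contrast

The only identification step is ordinary odds weighting. We state it for a general conditioning field so that it also covers finite replay.

**Lemma 1 (Odds weighting).** *Let $\mathcal H\supseteq\sigma(\mathcal G)$ be a $\sigma$-field and let $\pi=\mathbb P(Z=1\mid\mathcal H)$. Let $R$ be an $\mathcal H$-measurable indicator with $\pi<1$ on $\{R=1\}$. Then*
$$T=RY\Big\{Z-(1-Z)\frac{\pi}{1-\pi}\Big\},$$
*taken as zero when $R=0$, is integrable, and $\mathbb E(T\mid\mathcal H)=R\pi\delta=\mathbb E(RZ\Delta\mid\mathcal H)$.*

Now give every unit outside the target a trial value $t$. The *padded contrast* is

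$$\Delta_t=Z\Delta+(1-Z)t.$$

Its mean is a weighted average of $\tau$ and $t$. Since $Y-1\le\Delta\le Y$, it also satisfies

$$\min(Y-1,t)\le\Delta_t\le\max(Y,t).\tag{3}$$

Let $R$ be any indicator, marking the retained units. It may depend on assignments, replays and outcomes. Keep $\Delta_t$ on the retained units and use (3) on the others:

$$
\begin{aligned}
\Gamma_-^R(t)&=\mathbb E[R\Delta_t+(1-R)\min(Y-1,t)],\\
\Gamma_+^R(t)&=\mathbb E[R\Delta_t+(1-R)\max(Y,t)].
\end{aligned}\tag{4}
$$

For $R=O(c)$, these maps turn out to be $t+F_\pm(t;c)$. Write $d_R=\mathbb E(RZ)$.

**Lemma 2 (Invariant intervals).** *If $d_R>0$, both maps are $(1-d_R)$-Lipschitz on $\mathbb R$. The map $\Gamma_-^R$ has a unique fixed point $L_R$, which lies in $[-1,\tau]$. The map $\Gamma_+^R$ has a unique fixed point $U_R$, which lies in $[\tau,1]$.*

**Lemma 3 (Comparison).** *For any indicators $R,R'$ with $d_R,d_{R'}>0$,*

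$$\max\{L_{R'}-L_R,\;U_R-U_{R'}\}\le\frac{2\,\mathbb P(R'>R)}{d_{R'}}.\tag{5}$$

In particular, $R'\le R$ implies $[L_R,U_R]\subseteq[L_{R'},U_{R'}]$.

## 4 Replay-Aware Bounds and Inference

### 4.1 The bound with unlogged propensities

Fix $0\le c<1/2$, and put $N=M+1$ and $k=\max(1,\lfloor cN\rfloor)$. Let $N_<$ and $N_>$ count the replayed features below and above $V$. The source paper's observable scores are

$$
\begin{gathered}
R=\mathbf 1(k\le N_<+N_>\le N-k),\qquad B=1-R,\\
D=R\,\mathbf 1(N_<>0),\qquad T=Y\Big(D-R\frac{N_>}{N-N_>}\Big).
\end{gathered}
$$

Set $a=\mathbb ET$ and $d=\mathbb ED$. Define $\tilde F_\pm$ by (1), with $(a,d,B)$ in place of $(a(c),d(c),B(c))$.

**Proposition 2 (Replay-aware bound; Anonymous, 2027).** *Let Assumptions 1–2 hold, and put*
$$g=Q\,\mathbb P\{k\le\mathrm{Bin}(M,1-Q)\le N-k\mid\mathcal G,M\}.$$

1. *We have $\mathbb E(D\mid\mathcal G,M)=g$ and $\mathbb E(T\mid\mathcal G,M)=g\delta$. If $d>0$, then $\tilde F_-$ and $\tilde F_+$ have unique roots $L$ and $U$, and $-1\le L\le\tau\le U\le1$.*
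2. *Let a common count $M$ tend to infinity, and suppose $d(c)>0$. If $c=0$, the intervals $[L,U]$ decrease to $[L(0),U(0)]$. If $c>0$ and $\mathbb P(e\in\{c,1-c\})=0$, their endpoints converge to $L(c)$ and $U(c)$.*

The proof also gives a width estimate. If $d>0$ and $r=\mathbb P(0<e<1,\ R=0)$, then

$$U-L\le U(0)-L(0)+\frac{4r}{d(0)}.\tag{6}$$

Appendix E of the source paper has $8r$ divided by a lower bound on $d$. Since $d\le d(0)$, (6) at least halves that excess term.

### 4.2 Limit distribution and coverage

Fix $\epsilon>0$, let $s_\epsilon(x)=\epsilon\log\{1+\exp(x/\epsilon)\}$, and define

$$\phi_-(t)=T-tD-Bs_\epsilon(1+t-Y),\qquad \phi_+(t)=T-tD+Bs_\epsilon(Y-t).$$

Write $\mathbb P_n$ for the average over $n$ records. Let $\theta_\pm$ solve $\mathbb E\phi_\pm(t)=0$, and let $\hat\theta_\pm$ solve $\mathbb P_n\phi_\pm(t)=0$. The source paper denotes $\theta_-,\theta_+$ by $L_\epsilon,U_\epsilon$. For $u,v\in\{-,+\}$, put

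$$A_u=-\mathbb E\phi_u'(\theta_u),\qquad \Sigma_{uv}=\frac{\mathbb E[\phi_u(\theta_u)\phi_v(\theta_v)]}{A_uA_v}.$$

Define $\hat A_u$ and $\hat\Sigma$ by substituting $\mathbb P_n$ and $\hat\theta_\pm$ throughout. With $z$ the standard normal quantile at $1-\alpha/2$, set

$$C_n=\Big[\hat\theta_--z\sqrt{\hat\Sigma_{--}/n},\ \ \hat\theta_++z\sqrt{\hat\Sigma_{++}/n}\Big]\cap[-1,1].$$

If $\mathbb P_nD=0$ or this set is empty, use $C_n=[-1,1]$.

**Theorem 3 (Endpoint inference; Anonymous, 2027).** *Let Assumptions 1–2 hold. Suppose the records are iid under a fixed rule $(M,c,\epsilon)$, with $d>0$ and $\mathbb EM<\infty$. The population roots exist and are unique, as are the sample roots when $\mathbb P_nD>0$. Both $L-\theta_-$ and $\theta_+-U$ lie in $[0,\epsilon\log(2)\,\mathbb E(B)/d]$, and*

$$\sqrt n\,(\hat\theta_--\theta_-,\ \hat\theta_+-\theta_+)^{\mathsf T}\rightsquigarrow\mathcal N_2(0,\Sigma),\qquad\hat\Sigma\to_p\Sigma.$$

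*If $\Sigma_{--},\Sigma_{++}>0$, then*

$$\liminf_{n\to\infty}\mathbb P\big\{\tau\in[\theta_-,\theta_+]\cap[-1,1]\subseteq C_n\big\}\ge1-\alpha.$$

*For $K$ fixed rules satisfying these conditions, coverage holds simultaneously when $z$ is the quantile at $1-\alpha/(2K)$.*

The source paper assumes bounded $M$, which implies $\mathbb EM<\infty$. If an independent pilot selects the rule, the theorem applies conditionally on that pilot.

## 5 Discussion

Table 1 lists the steps that the new proof replaces.

**Table 1: The two proofs compared.**

| Claim | Source paper | This paper |
|---|---|---|
| Roots and validity | Continuity, slope bound, $\lvert a\rvert\le d$, and signs of both functions at $-1$, $\tau$ and $1$ | A contraction preserves an interval |
| Nesting in $c$ | Comparison of conditional contributions | (5) |
| Nesting in $M$ | Explicit increment of the conditional score and its sign | (5) |
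| Three limits in $c$ and $M$ | Convergence of root functions, then of roots | (5) |
| Excess width | Separate three-term perturbation bound | (5) |
| Sharpness | Two extremal laws, mixing and continuity | One randomized law for each $t$ |
| Replay identity | Pairing of binomial probabilities | Symmetry and Lemma 1 |
| Inference | Uniform convergence, consistency and expansion | An exact secant identity and Lipschitz bounds |

The original proof of Theorem 1(1) is already brief. We retain its odds weighting and, in shifted form, its pointwise inequality and slope bound. The saving in that part is that existence and validity become one step. The larger saving is in the remaining claims, which no longer need their own analysis of the root functions. For Theorem 3 the simplification is modest and follows standard estimating-equation arguments. We do not revisit the source paper's design rules, stratified sampling extension or experiments.

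Beyond elementary probability and calculus, Theorem 1 and Proposition 2 use only the contraction principle on the line. It says that a map $\Gamma:\mathbb R\to\mathbb R$ with Lipschitz constant below one has exactly one fixed point, to which its iterates converge from every start. The fixed point therefore belongs to any nonempty closed interval that $\Gamma$ maps into itself. This fact takes the place of the intermediate value theorem in the original proof.

## References

Anonymous. Explore overlap boundary: Causal effect bounds via assignment replay from stochastic algorithm under structural non-overlap. Submission to *ICLR*, 2027.

Susan Athey, Guido Imbens, and Zoe Ji. Estimating causal effects from data generated by stochastic algorithms. *arXiv:2607.05792*, 2026.

Werner Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.

Angelo Gilio and Giuseppe Sanfilippo. Conditional random quantities and compounds of conditionals. *Studia Logica*, 102:709–729, 2014.

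Joel L. Horowitz and Charles F. Manski. Censoring of outcomes and regressors due to survey nonresponse: Identification and estimation using weights and imputations. *Journal of Econometrics*, 84(1):37–58, 1998.

Peter J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35(1):73–101, 1964.

R. Jagannathan. On some properties of programming problems in parametric form pertaining to fractional programming. *Management Science*, 12(7):609–615, 1966.

Michael Lavine. Sensitivity in Bayesian statistics: The prior and the likelihood. *Journal of the American Statistical Association*, 86(414):396–399, 1991.

Sokbae Lee and Martin Weidner. Bounding treatment effects by pooling limited information across observations. *Journal of Econometrics*, 256:106254, 2026.

John J. McCall. Economics of information and job search. *Quarterly Journal of Economics*, 84(1):113–126, 1970.

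Paul R. Rosenbaum. Conditional permutation tests and the propensity score in observational studies. *Journal of the American Statistical Association*, 79(387):565–574, 1984.

Vira Semenova, Gevorg Khandamiryan, and Yaroslav Korobka. Efficient estimation of sharp bounds in a class of potential outcomes models. *arXiv:2612.38350*, 2026.

Herbert P. Susmann, Alec McClean, and Iván Díaz. Non-overlap average treatment effect bounds. *arXiv:2509.20206*, version 2, 2026.

Aad W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

Peter Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.

## A Related Work

**Stochastic algorithms and non-overlap.** Athey et al. (2026) introduce the C-TACE and the use of logged or resampled alternatives. Susmann et al. (2026) bound the average treatment effect by treating a trimmed population exactly and its complement by worst cases. The root functions, replay scores and estimators studied here are due to Anonymous (2027). So are the two extremal choices and the idea of mixing them in the sharpness proof. Our change there is to make both choices at the desired value $t$ and solve for the mixing weight.

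**Bounds with unknown target membership.** Horowitz & Manski (1998) bound conditional means when outcomes and conditioning variables can be missing. Writing an extremal ratio as a root goes back to Jagannathan (1966) and Dinkelbach (1967), and it also underlies the posterior bounds of Lavine (1991) and Walley (1991). The closest recent work we know is Semenova et al. (2026). They characterize sharp principal-stratum bounds as fixed points of a map that optimizes stratum shares and returns the resulting ratio. Our maps (4) are plain expectations, and their analysis needs no optimization over compatible distributions.

**Padding and contraction.** Padding is de Finetti's interpretation of a conditional expectation as a bet whose price is refunded when the condition fails; see Gilio & Sanfilippo (2014). Contractions involving $\mathbb E\max(Y,t)$ are familiar from the job-search model of McCall (1970). We apply these two devices to arbitrary retained sets.

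**Conditioning on counts and monotone equations.** Rosenbaum (1984) removes unknown propensities by conditioning on a sufficient statistic, which is the idea behind Appendix C. Lee & Weidner (2026) build bounds from the assignments of other units with the same covariates, which play a role similar to replays. Appendix D specializes classical arguments for monotone estimating equations (Huber, 1964; van der Vaart, 1998, Chapter 5).

## B Proofs of the Bound and Its Sharpness

**Proof of Lemma 1.** We have

$$T=RZY^J-R(1-Z)\frac{\pi}{1-\pi}Y^{1-J}.$$

This is a difference of nonnegative terms. Given $\mathcal H$, their means are $R\pi Y^J$ and $R\pi Y^{1-J}$, both at most one. Thus $T$ is integrable with conditional mean $R\pi\delta$. This is also the conditional mean of $RZ\Delta=RZ\delta$. □

**Proof of Lemma 2.** Each integrand in (4) is 1-Lipschitz in $t$, and it does not depend on $t$ when $RZ=1$. Both maps are therefore $(1-d_R)$-Lipschitz. Since $\mathbb E\Delta_t$ lies between $\tau$ and $t$, (3) gives

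$$
\begin{aligned}
-1\le\Gamma_-^R(t)\le\mathbb E\Delta_t\le\tau&\qquad\text{for }t\in[-1,\tau],\\
\tau\le\mathbb E\Delta_t\le\Gamma_+^R(t)\le1&\qquad\text{for }t\in[\tau,1].
\end{aligned}
$$

Each contraction maps the stated interval into itself, so its unique fixed point lies there. □

**Proof of Lemma 3.** For $t\in[-1,1]$, all three quantities in (3) lie in $[-1,1]$. Hence the braces in

$$
\begin{aligned}
\Gamma_+^R(t)-\Gamma_+^{R'}(t)&=\mathbb E[(R'-R)\{\max(Y,t)-\Delta_t\}],\\
\Gamma_-^{R'}(t)-\Gamma_-^R(t)&=\mathbb E[(R'-R)\{\Delta_t-\min(Y-1,t)\}]
\end{aligned}
$$

lie in $[0,2]$, and both differences are at most $2\mathbb P(R'>R)$. Evaluate the first at $U_R$ and the second at $L_R$. The Lipschitz bound for $\Gamma_\pm^{R'}$ then shows that $x=U_R-U_{R'}$ and $x=L_{R'}-L_R$ both satisfy

$$x\le2\mathbb P(R'>R)+(1-d_{R'})|x|.$$

For $x>0$ this rearranges to (5). For $x\le0$ there is nothing to prove. □

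**Proof of Theorem 1.**

*Part 1.* The indicator $O(c)$ is known from $e$. When it equals one, unlimited replay almost surely reveals both features. This gives $Z$, and it gives $Q$ as the limiting frequency of the larger feature. Thus $F_\pm$ are identifiable.

Lemma 1 with $\mathcal H=\sigma(\mathcal G)$ and $R=O(c)$ gives $a(c)-t\,d(c)=\mathbb E[RZ(\Delta-t)]$. Adding $t=\mathbb E[Rt+(1-R)t]$ to (1) yields

$$t+F_\pm(t;c)=\Gamma_\pm^R(t).\tag{7}$$

So the roots are the fixed points in Lemma 2. Each $F_\pm$ is a contraction minus the identity, and is therefore strictly decreasing.

*Part 2.* As $c\downarrow0$ we have $O(c)\uparrow O(0)$, so $d(c)>0$ for small $c$. Lemma 3 gives nesting. Taking $R=O(c)$ and $R'=O(0)$ in (5) gives (2), whose right side tends to zero.

*Part 3.* Fix $t\in[L(0),U(0)]$. Then $F_-(t;0)\le0\le F_+(t;0)$, so some $\lambda\in[0,1]$ satisfies

$$\lambda F_+(t;0)+(1-\lambda)F_-(t;0)=0.$$

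On each unit with $e\in\{0,1\}$, toss an independent coin. Using the support condition, replace the non-realized treatment and its outcome so that

$$
(Y^N,Z)=\begin{cases}(0,\ \mathbf 1\{Y>t\})&\text{with probability }\lambda,\\(1,\ \mathbf 1\{Y-1<t\})&\text{with probability }1-\lambda.\end{cases}
$$

On these units $(Y,V)$ is determined before assignment, so this defines a new law for the state. Keep $e$ and the assignment and replay mechanism unchanged. Including $e$ among the covariates ensures that Assumptions 1–2 still hold. The replaced treatment is never selected, so the observed law is unchanged.

In the two cases, $Z(\Delta-t)$ equals $\max(0,Y-t)$ and $\min(0,Y-1-t)$, respectively. The unmodified units contribute $a(0)-t\,d(0)$ to its mean. Under the new law, therefore,

$$\mathbb E[Z(\Delta-t)]=\lambda F_+(t;0)+(1-\lambda)F_-(t;0)=0.$$

Since $\mathbb EZ\ge d(0)>0$, the new C-TACE is $t$. □

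## C Replay Identities by Symmetry

**Proof of Proposition 2.**

*Part 1.* Let $S=\sum_{j=0}^M\mathbf 1(W^{(j)}=J)$ and $\mathcal H=\sigma(\mathcal G,M,S)$. Given $\mathcal H$, the $N$ summands are exchangeable and add up to $S$. The first summand is $Z$, so

$$\pi=\mathbb P(Z=1\mid\mathcal H)=S/N.$$

The pair $(N_<,N_>)$ equals $(N-S,0)$ when $Z=1$ and $(0,S)$ when $Z=0$. In either case $R=\mathbf 1(k\le S\le N-k)$. Thus $R$ is $\mathcal H$-measurable, $\pi<1$ on $\{R=1\}$, $D=RZ$, and $T$ is exactly the score in Lemma 1. That lemma gives

$$\mathbb E(T\mid\mathcal H)=\delta\,\mathbb E(D\mid\mathcal H),\qquad a=\mathbb E(RZ\Delta).$$

Given $\mathcal G$, $M$ and $Z=1$, the count $N_<$ is $\mathrm{Bin}(M,1-Q)$. Hence $\mathbb E(D\mid\mathcal G,M)=g$ by the definition of $g$, and $\mathbb E(T\mid\mathcal G,M)=g\delta$ follows. Finally, $d=d_R$ and $t+\tilde F_\pm(t)=\Gamma_\pm^R(t)$ as in (7), so Lemma 2 applies.

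*Part 2.* Use one infinite replay sequence for all $M$. If $c=0$, then $R$ indicates that both features have appeared, so $R\uparrow O(0)$ almost surely. Also $d=\mathbb E(Q-Q^{M+1})>0$ for every $M$, because $d(0)>0$. Lemma 3 gives nesting.

If $c>0$, then $k/N\to c$ and $S/N\to Q$ almost surely. The no-atom condition gives $R\to O(c)$ almost surely.

In both cases $\mathbb P\{R\ne O(c)\}\to0$ and $d\to d(c)>0$. Applying (5) to $R$ and $O(c)$ in both orders proves convergence. □

**Proof of (6).** Take $R'=O(0)$ in (5) and add the two endpoint bounds. □

## D Estimation and Coverage

**Proof of Theorem 3.** Let $\phi$ denote either score, and drop the matching subscript. We have $0\le s_\epsilon'\le1$, $0\le s_\epsilon''\le1/(4\epsilon)$ and $D+B\le1$. Hence, for every record and every $t$,

$$D\le-\phi'(t)\le1,\qquad|\phi''(t)|\le\frac1{4\epsilon}.\tag{8}$$

*Roots.* By (8), the slopes of $\mathbb E\phi$ and $\mathbb P_n\phi$ are at most $-d$ and $-\mathbb P_nD$. This gives a unique population root. It also gives a unique sample root on $\{\mathbb P_nD>0\}$, an event whose probability tends to one and on which we now work.

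Since $0\le s_\epsilon(x)-\max(0,x)\le\epsilon\log2$, both $\mathbb E\phi_+(U)$ and $-\mathbb E\phi_-(L)$ lie in $[0,\epsilon\log(2)\,\mathbb EB]$. The slope bound gives the stated bounds on $\theta_+-U$ and $L-\theta_-$. In particular, $\tau\in[\theta_-,\theta_+]$.

*Normal limit.* In the notation of Appendix C,

$$\mathbb E(T^2\mid\mathcal H)\le R\Big(\pi+\frac{\pi^2}{1-\pi}\Big)=\frac{RS}{N-S}\le M,$$

with the ratios read as zero when $R=0$. Thus $\phi(\theta)$ has mean zero and finite variance. The equation $\mathbb P_n\phi(\hat\theta)=0$ gives the exact identity

$$\hat\theta-\theta=\frac{\mathbb P_n\phi(\theta)}{\bar A},\qquad\bar A=-\int_0^1\mathbb P_n\phi'\big(\theta+s(\hat\theta-\theta)\big)\,ds\ \ge\ \mathbb P_nD.\tag{9}$$

The law of large numbers gives $\mathbb P_n\phi(\theta)\to_p0$ and $\mathbb P_nD\to_pd$, so $\hat\theta\to_p\theta$. By (8), both $\bar A$ and $\hat A$ are within $|\hat\theta-\theta|/(4\epsilon)$ of $-\mathbb P_n\phi'(\theta)$. Both therefore converge in probability to $A\ge d$. Apply the central limit theorem to $(\phi_-(\theta_-),\phi_+(\theta_+))$ and Slutsky's lemma to (9) to obtain the joint limit.

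*Covariance.* Put $h=\max_u|\hat\theta_u-\theta_u|\to_p0$. By (8), replacing $\theta_u$ with $\hat\theta_u$ changes each score by at most $h$. The replacement changes $\mathbb P_n[\phi_u(\theta_u)\phi_v(\theta_v)]$ by at most

$$h\,\mathbb P_n\{|\phi_u(\theta_u)|+|\phi_v(\theta_v)|\}+h^2\to_p0.$$

The law of large numbers and $\hat A_u\to_pA_u$ now give $\hat\Sigma\to_p\Sigma$.

*Coverage.* With positive variances, the events

$$\hat\theta_--z\sqrt{\hat\Sigma_{--}/n}>\theta_-\qquad\text{and}\qquad\hat\theta_++z\sqrt{\hat\Sigma_{++}/n}<\theta_+$$

each have limiting probability $\alpha/2$. Outside their union, $C_n$ contains $[\theta_-,\theta_+]\cap[-1,1]$, which contains $\tau$. The fallback $[-1,1]$ always contains this set. For $K$ rules, apply the union bound to $2K$ events, each with limiting probability $\alpha/(2K)$. □
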